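# A Dichotomy for Weighted Empirical Processes Indexed by Semialgebraic Families of Convex Sets

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ with common law $F$ on $\mathbb R^d$, and a class $\mathcal C$ of subsets of $[0,1]^d$. Denote by $\hat F_n(C)$ the fraction of $X_1,\dots,X_n$ that falls in $C$, by $|C|$ the Lebesgue measure of $C$, and put $S_n(C)=n(\hat F_n(C)-F(C))$. We study

$$\|V_{n,\nu}\|=\sup_{C\in\mathcal C}\frac{n^\nu|\hat F_n(C)-F(C)|}{F(C)^{1-\nu}},\qquad 0\le\nu\le\tfrac12, \tag{1.1}$$

and the standardized supremum over the sets that are not too small,

$$T_n(a)=\sup_{C\in\mathcal C,\ F(C)\ge a}\frac{|S_n(C)|}{(nF(C))^{1/2}} . \tag{1.2}$$

Exact results on these statistics have mostly been found one class at a time. For the quadrants $(0,t_1]\times\dots\times(0,t_d]$ and uniform $F$, Einmahl and Mason (1985) showed that the almost sure behaviour of (1.1) is decided by the series $\sum a_n(\log 1/a_n)^{d-1}$. This extended one-dimensional tests of Csáki (1975) and Mason (1981). For the same class, (1.2) obeys a law of the iterated logarithm (Csáki (1977), Einmahl (1987)), and for $d=1$ it has a Gumbel limit (Eicker (1979), Jaeschke (1979)). For intervals and rectangles the iterated logarithm becomes a logarithm (Stute (1982), Alexander (1987)). Gumbel limits are known for the corresponding Gaussian scan statistics (Kabluchko (2011)).

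For general Vapnik–Červonenkis classes, Alexander (1987) and Giné and Koltchinskii (2006) bound (1.2) in terms of the measure of the union of the small sets. These general bounds contain unspecified constants, and matching lower bounds need further hypotheses. They leave open which rates and constants can occur.

We answer this for every family of convex sets described by finitely many polynomial inequalities, when $F$ has a density bounded away from $0$ and $\infty$ on these sets. There are only two possibilities. Either the family obeys the same first-order laws as the $m$-dimensional quadrants, for an integer $m\le d$, or it obeys a law of the logarithm with a rational constant $\kappa\le d$. The quadrants thus represent all possible cases of the iterated logarithm, and no intermediate rate exists. For every such family we obtain an integral test for (1.1). For truncation levels in the Gaussian range specified below, we also obtain the exact almost sure constants and a Gumbel limit for (1.2).

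The main new step is geometric. We represent each set by its John ellipsoid, regarded as an element of a group of triangular matrices. A semialgebraic subset of this group is then either essentially parametrized by its diagonal entries, or it contains polynomially many well separated points. That a covering exponent governs the maximum of a scan statistic is a familiar idea; see Arias-Castro, Donoho and Huo (2005). The probabilistic tools are standard and are credited where they are used.

## 2. Main Results

This section contains the statements and some examples; all proofs are in Section 3. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A family $\{C_\theta\}$ is semialgebraic if $\{(\theta,x):x\in C_\theta\}$ is. We assume throughout:

**(A)** $\mathcal C$ is a semialgebraic family of convex subsets of $[0,1]^d$ of positive volume, with $\inf_{C\in\mathcal C}|C|=0$. On the union $U$ of these sets, $F$ has a density bounded away from $0$ and $\infty$.

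Two functions describe the small sets of $\mathcal C$. The first is

$$w(a)=\Big|\bigcup\{C\in\mathcal C:|C|\le a\}\Big| .$$

The second, $N(a)$, is the largest number of sets of volume at least $a$ that can be chosen from $\mathcal C$ so that any two satisfy $|C\cap C'|\le\frac12|C\cup C'|$. We write $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$.

**Theorem 1.** *Exactly one of the following holds as $a\downarrow0$.*

*Type I. There is an integer $m\in\{1,\dots,d\}$ such that*
$$w(a)\asymp a(\log 1/a)^{m-1},\qquad N(a)\asymp(\log 1/a)^m . \tag{2.1}$$

*Type II. There are rational numbers $\alpha\in[0,1)$, $\kappa\in(0,d]$ and integers $\beta,\ell\ge0$ such that*
$$w(a)\asymp a^\alpha(\log1/a)^\beta,\qquad N(a)\asymp a^{-\kappa}(\log 1/a)^\ell . \tag{2.2}$$

For type I we put $\alpha=1$ and $\beta=m-1$.

**Theorem 2.** *Let $0\le\nu\le\frac12$, $0<a_n<\frac12$ and $na_n\downarrow$.*

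(i) *If $\sum a_n^\alpha(\log1/a_n)^\beta=\infty$, then $\limsup_{n\to\infty}(na_n)^{1-\nu}\|V_{n,\nu}\|=\infty$ a.s.*

(ii) *If $\sum a_n^\alpha(\log1/a_n)^\beta<\infty$, then $\lim_{n\to\infty}(na_n)^{1-\nu}\|V_{n,\nu}\|=0$ a.s.*

**Theorem 3.** *Let $a_n\downarrow$, $na_n\uparrow$, and $a_n\le n^{-\gamma}$ for some $\gamma>0$ and all large $n$.*

(i) *If $\mathcal C$ is of type I and $na_n/\log\log n\to\infty$, then*
$$\liminf_{n\to\infty}\frac{T_n(a_n)^2}{2\log\log n}=m,\qquad \limsup_{n\to\infty}\frac{T_n(a_n)^2}{2\log\log n}=m+1\quad\text{a.s.} \tag{2.3}$$

(ii) *If $\mathcal C$ is of type II and $na_n/\log n\to\infty$, then*
$$\lim_{n\to\infty}\frac{T_n(a_n)^2}{2\log(1/a_n)}=\kappa\quad\text{a.s.} \tag{2.4}$$

**Theorem 4.** *Let $a_n\to0$ and $na_n/(\log n)^7\to\infty$. For either type there are constants $b_n>0$ with*
$$b_n^2=2\log N(a_n)+O(\log\log N(a_n))$$
*such that for all real $x$*
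$$P\big(b_n(T_n(a_n)-b_n)\le x\big)\to\exp(-e^{-x}). \tag{2.5}$$

One may take for $b_n$ an $e^{-1}$-quantile of $T_n(a_n)$. We do not obtain a closed formula for it.

**Corollary 1.** *For type I,*
$$\limsup_{n\to\infty}\frac{\log\|V_{n,\nu}\|}{\log\log n}=(1-\nu)m\quad\text{a.s.}$$
*For type II with $\alpha>0$,*
$$\limsup_{n\to\infty}\frac{\log\|V_{n,\nu}\|}{\log n}=(1-\nu)\frac{1-\alpha}{\alpha}\quad\text{a.s.}$$

**Corollary 2.** *Let $F$ be uniform on a convex body $K$, let $\mathcal C$ consist of the intersections of $K$ with half-spaces that have positive volume, and let $0<\gamma<1$. If $K$ is a polytope, then (2.3) holds for $a_n=n^{-\gamma}$ with $m=d$. If $K$ is a ball and $d\ge2$, then*
$$\lim_{n\to\infty}\frac{T_n(n^{-\gamma})^2}{2\gamma\log n}=\frac{d-1}{d+1}\quad\text{a.s.}$$

The quadrants are of type I with $m=d$. For them, Theorem 2 is the theorem of Einmahl and Mason (1985), except that their weight also contains the factor $1-F(C)$ and their part (i) needs no monotonicity. Products of $m$-dimensional quadrants with $[0,1]^{d-m}$ give the other values of $m$. The rectangles in the cube, and the balls in it, have $\kappa=1$. The ellipsoids and the simplices have $\kappa=d$. Every rational $\kappa\in(0,d]$ is attained by the slabs
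$$\Big\{x\in[0,1]^d:\Big|x_d-\tfrac12-s_0-\sum_{i=1}^{d-1}s_ix_i\Big|\le h\Big\},\qquad 0<h<\tfrac14,\quad |s_i|\le \frac{h^{1-\kappa/d}}{4d}.$$

Neither hypothesis on the sets can be dropped from Theorem 1. The unions of two quadrants at opposite corners of the square have $w(a)\asymp a\log(1/a)$, while $N(a)$ is at least of order $(\log 1/a)^3$. The intervals $[x,x+h]$ with $0\le x\le h(\log 1/h)^{1/2}$ and $h$ small are convex but do not form a semialgebraic family, and they have $w(a)\asymp a(\log1/a)^{1/2}$.

## 3. Proofs

We begin with two geometric lemmas and two inequalities. The letter $c$ denotes positive constants that may change from line to line, and $f\lesssim g$ means $f\le cg$. Unless stated otherwise, constants depend only on $\mathcal C$ and $F$. All suprema below are universally measurable.

We use three facts about semialgebraic sets. For the first two see van den Dries (1998).

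**(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. The members of a semialgebraic family split into a bounded number of connected pieces that depend semialgebraically on the parameter. A positive semialgebraic function of $a>0$ is asymptotic to $ca^r$ as $a\downarrow0$, with $r$ rational.

**(S2)** A semialgebraic family picks out at most polynomially many subsets of a set of $k$ points.

**(S3)** (Comte, Lion and Rolin (2000); Cluckers and Miller (2011).) Let $f\ge0$ be semialgebraic and let $I(a)=\int f(a,x)\,dx$ be finite and positive for small $a>0$. Then $I(a)\sim ca^r(\log1/a)^j$ as $a\downarrow0$, with $r$ rational and $j\ge0$ an integer.

The cited papers express $I$ as a polynomial in globally subanalytic functions and their logarithms. The form stated here follows by Puiseux expansion.

Let $G$ be the group of lower triangular matrices $g=(g_{ij})_{0\le j\le i\le d}$ with $g_{00}=1$ and positive diagonal. It acts affinely on $x\in\mathbb R^d$ through the column $(1,x)$. Put $v(g)=\det g$ and, with the operator norm,
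$$\rho(g,h)=\log\max(\|g^{-1}h\|,\|h^{-1}g\|).$$
This is a continuous left-invariant metric, and $e^\rho$ is semialgebraic. The diagonal entries of $g^{-1}h$ are its eigenvalues, so
$$|\log g_{ii}-\log h_{ii}|\le\rho(g,h). \tag{3.1}$$

Left Haar measure $\mu$ on $G$ has density $\prod_{i=1}^d g_{ii}^{-i-1}$. A ball of radius $R$ therefore has measure at most $e^{c(R+1)}$, and it contains at most $e^{c(R+1)}$ points of any $1$-separated set. By greedy selection:

$$\text{a }1\text{-separated set of }k\text{ points has an }R\text{-separated subset of at least }ke^{-c(R+1)}\text{ points.} \tag{3.2}$$

Let $B$ be the closed unit ball. The ellipsoid of largest volume in $\bar C$ equals $g_CB$ for a unique $g_C\in G$, and $C\subset g_C(dB)$ by the theorem of John (1948). Hence $F(C)\asymp|C|\asymp v(g_C)$. By (S1) the map $\theta\mapsto g_{C_\theta}$ and the set $\Gamma=\{g_C:C\in\mathcal C\}$ are semialgebraic. The entries of the elements of $\Gamma$ are at most $1$ in absolute value.

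Fix a maximal $1$-separated subset $\Gamma^*$ of $\Gamma$. Assign each $C$ to some $g\in\Gamma^*$ with $\rho(g,g_C)<1$, and call the resulting subclasses $\mathcal C_g$ *blocks*. For each $g\in\Gamma^*$ choose $C_g\in\mathcal C_g$ with $g_{C_g}=g$. Every $C\in\mathcal C_g$ satisfies $F(C)\asymp v(g)$ and $C\subset gQ$, where $Q=[-4d,4d]^d$. Let $M(a)$ be the number of blocks that contain a set with $F(C)\ge a$.

**Lemma 1.** *For $C,C'\in\mathcal C$,*
$$|C\cap C'|\lesssim e^{-\rho(g_C,g_{C'})/4}(|C||C'|)^{1/2}. \tag{3.3}$$
*The same holds with $F$ in place of Lebesgue measure.*

*Proof.* After an affine change of variables, $g_C$ is the identity. Let $h=g_{C'}$ have translation part $z$ and a linear part with singular values $s_1,\dots,s_d$. Put $s=\max_i\max(s_i,1/s_i)$. If the sets meet, then $|z|\le 2ds$, whence $e^{\rho(g_C,h)}\lesssim s^2$.

The intersection lies in a box with sides $2d\min(1,s_i)$ along the axes of $hB$. Also $|C|\ge|B|$ and $|C'|\ge|B|\prod s_i$. Therefore
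$$\frac{|C\cap C'|}{(|C||C'|)^{1/2}}\lesssim\prod_i\min(s_i,1/s_i)^{1/2}\le s^{-1/2}. \qquad\text{Q.E.D.}$$

A *bracket* $[A,A']$ is the collection of sets $C$ with $A\subset C\subset A'$.

**Lemma 2.** *There is a constant $q$ such that, for $g\in\Gamma^*$ and $0<\delta\le\frac12$, the block $\mathcal C_g$ is covered by at most $c\delta^{-q}$ brackets with $F(A'\setminus A)\le\delta v(g)$.*

*Proof.* Cut $Q$ into $k^d$ equal cubes. For $C\in\mathcal C_g$, let $A$ be the union of the cubes contained in $g^{-1}C$, and $A'$ the union of those that meet it. Then $A'\setminus A$ lies within distance $c/k$ of the boundary of a convex subset of $Q$, so its volume is at most $c/k$.

The relations "the cube is contained in $g^{-1}C_\theta$" and "the cube meets $g^{-1}C_\theta$" are semialgebraic jointly in the cube and in $(g,\theta)$. By (S2) the number of pairs $(A,A')$ is polynomial in $k$, uniformly in $g$. Map the pairs back by $g$, intersect with $U$, and take $k$ of order $1/\delta$. Q.E.D.

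We shall use Bernstein's inequality in its maximal form. If $|f|\le1$ and $\int f^2dF\le s^2$, then for $z>0$
$$P\Big(\max_{i\le n}|S_i(f)|>(2ns^2z)^{1/2}+z\Big)\le2e^{-z}. \tag{3.4}$$

**Inequality 1.** *Let $\mathcal D\subset\mathcal C_g$, $v=v(g)$ and $0<\delta\le\frac12$. There is a map $\pi:\mathcal D\to\mathcal D$ taking at most $c\delta^{-q}$ values, with $F(C\,\triangle\,\pi C)\le\delta v$, such that for $x\ge1$ and $y=x+\log(1/\delta)$,*
$$P\Big(\max_{i\le n}\sup_{C\in\mathcal D}|S_i(C)-S_i(\pi C)|>c\big((\delta nvy)^{1/2}+y\big)\Big)\lesssim e^{-x}. \tag{3.5}$$

*Proof of Inequality 1.* Put $\delta_j=2^{-j}\delta$. For each $j\ge0$ assign every $C$ to a bracket of Lemma 2 with parameter $\delta_j$. Let $\pi_jC$ be a fixed member of $\mathcal D$ in that bracket, and put $\pi=\pi_0$.

Let $y_j=c_0(y+j)$. For $c_0$ large, the number of brackets at level $j$ and the number of pairs $(\pi_{j-1}C,\pi_jC)$ are both at most $ce^{y_j-x-j}$. Let $J$ be the first $j$ with $\delta_jnv\le y_j$. For $1\le j\le J$ we have $y_j\le4\delta_jnv$.

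By (3.4), outside an event of probability at most $ce^{-x}$, the following hold for all $i\le n$:

- $|S_i(\pi_jC)-S_i(\pi_{j-1}C)|\lesssim(\delta_jnvy_j)^{1/2}$ for all $C$ and all $1\le j\le J$;
- $|S_i(A'\setminus A)|\lesssim y_J$ for all brackets at level $J$.

The bounds in the first item sum to at most $c(\delta nvy)^{1/2}$. By the second item,
$$|S_i(C)-S_i(\pi_JC)|\le|S_i(A'\setminus A)|+2\delta_Jnv\lesssim y_J.$$
Finally $y_J\lesssim y$ if $J=0$, and $y_J\le2(\delta_Jnvy_J)^{1/2}\lesssim(\delta nvy)^{1/2}$ otherwise. This proves Inequality 1.

Taking $\delta=\frac12$ and applying (3.4) to the sets $\pi C$ gives, for $x\ge1$,
$$P\Big(\max_{i\le n}\sup_{C\in\mathcal C_g}|S_i(C)|>c\big((nv(g)x)^{1/2}+x\big)\Big)\lesssim e^{-x}. \tag{3.6}$$

**Inequality 2.** *For $0<\varepsilon<1$ there is $c_\varepsilon$ such that, whenever $u\ge1$ and $c_\varepsilon u^2\le na$,*
$$P\Big(\max_{i\le n}\sup_{F(C)\ge a}\frac{|S_i(C)|}{(nF(C))^{1/2}}>u\Big)\le c_\varepsilon M(a)e^{-(1-\varepsilon)u^2/2}. \tag{3.7}$$

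*Proof of Inequality 2.* In each block apply Inequality 1 to the sets with $F(C)\ge a$, taking $x=u^2$. Given $\eta>0$, choose $\delta$ small and then $c_\varepsilon$ large. The threshold in (3.5) is then at most $\eta u(nF(C))^{1/2}$, and $F(\pi C)\le(1+\eta)F(C)$.

Outside the event in (3.5), an exceedance in (3.7) forces $\max_{i\le n}|S_i(\pi C)|>(1-2\eta)u(nF(\pi C))^{1/2}$ for one of at most $c\delta^{-q}$ sets. For $\eta$ small and $c_\varepsilon$ large, (3.4) bounds the probability of each such event by $2e^{-(1-\varepsilon)u^2/2}$. Summing over the blocks proves Inequality 2.

*Proof of Theorem 1.* We first count the blocks. Let $M_j$ be the number of $g\in\Gamma^*$ with $2^{-j-1}<v(g)\le2^{-j}$, and put
$$I(a)=\mu\{h\in G:\rho(h,g)<1\text{ for some }g\in\Gamma\text{ with }a/2<v(g)\le a\}.$$
Balls of radius $\frac12$ about the points of $\Gamma^*$ are disjoint, and those of radius $1$ cover $\Gamma$. Together with (3.1) this gives
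$$M_j\lesssim I(2^{-j})\lesssim\sum_{|i-j|\le3d}M_i. \tag{3.8}$$

The elements $h$ counted in $I(a)$ have bounded entries and $v(h)\ge a/c$. Integrating the Haar density first in $h_{dd}$, we find
$$I(a)\lesssim a^{-d}\prod_{i<d}\int_0^c t^{d-i-1}dt\lesssim a^{-d}.$$
The set $v(\Gamma)$ is semialgebraic with infimum $0$, so it contains an interval $(0,a_0)$. Hence $I(a)$ is bounded below for small $a$. By (S3),
$$I(a)\sim ca^{-\kappa}(\log1/a)^\ell$$
with $\kappa\in[0,d]$ rational and $\ell\ge0$ an integer. Summing (3.8) gives $M(a)\lesssim a^{-d}$ and
$$M(a)\asymp a^{-\kappa}(\log1/a)^\ell\ \text{ if }\kappa>0,\qquad M(a)\asymp(\log1/a)^{\ell+1}\ \text{ if }\kappa=0. \tag{3.9}$$

Lemma 2 with a small fixed $\delta$ shows that a block contains only a bounded number of members of any family counted by $N(a)$. Conversely, (3.2) with a large fixed $R$, together with (3.3), produces such a family from a fixed proportion of the sets $C_g$ with $|C_g|\ge a$. Thus $N(a)\asymp M(a)$.

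We now come to the dichotomy. For $\lambda\in(0,\infty)^d$ put
$$\Gamma(\lambda)=\{g\in\Gamma:\lambda_i\le g_{ii}\le2\lambda_i,\ 1\le i\le d\},$$
and split these sets into connected pieces as in (S1). Let $\Delta(a)$ be the supremum of $e^{\rho(g,h)}$ over all $g,h$ in a common piece of some $\Gamma(\lambda)$ with $\prod\lambda_i\ge a$. For small $a$ this function is finite, monotone and semialgebraic. So either $\Delta$ is bounded, or $\Delta(a)\asymp a^{-r}$ for some $r>0$.

Suppose that $\Delta(a)\asymp a^{-r}$. Take $g,h$ in a common piece with $\prod\lambda_i\ge a$ and $e^{\rho(g,h)}\ge\Delta(a)/2$. The piece is connected and is covered by at most $M(a/c)$ open unit balls centred in $\Gamma^*$. It therefore contains a chain $g=g_0,g_1,\dots,g_p=h$ with $p\le M(a/c)$ and $\rho(g_{i-1},g_i)<2$.

Write $g_0^{-1}g_i=u_iD_i$, where $u_i$ has unit diagonal and $D_i$ is diagonal with entries in $[\frac12,2]$. The matrices
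$$u_{i-1}^{-1}u_i=D_{i-1}(g_{i-1}^{-1}g_i)D_i^{-1}$$
and their inverses have unit diagonal and bounded norm. Any product of $d+1$ strictly lower triangular matrices of order $d+1$ vanishes. Expanding the product of these $p$ factors, we obtain $\|u_p\|+\|u_p^{-1}\|\lesssim p^d$. Consequently
$$a^{-r}\lesssim e^{\rho(g,h)}\lesssim M(a/c)^d,$$
and $\kappa>0$ by (3.9).

Suppose instead that $\Delta$ is bounded. Each $\Gamma(\lambda)$ is then covered by a bounded number of balls of bounded radius, so it contains a bounded number of points of $\Gamma^*$. By (3.1), for every $g$,
$$\#\{h\in\Gamma^*:\rho(g,h)\le R\}\lesssim(1+R)^d. \tag{3.10}$$
Since $g_{ii}\le1$ on $\Gamma$, the elements counted by $M_j$ lie in at most $c(j+1)^{d-1}$ sets $\Gamma(\lambda)$ with dyadic $\lambda$. Thus $M_j\lesssim(j+1)^{d-1}$. It follows that $\kappa=0$ and that $m=\ell+1$ is at most $d$.

It remains to treat $w$. Apply (S3) to the volume of $\bigcup\{C:v(g_C)\le a\}$. Since $|C|\asymp v(g_C)$, this gives $w(a)\asymp a^\alpha(\log1/a)^\beta$, with $\alpha$ rational and $\beta\ge0$ an integer. Also $0\le\alpha\le1$, because $a\lesssim w(a)\le1$.

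By (3.8), at least $I(a)/c$ of the sets $C_g$ have volume between $a/c$ and $a$. For any $k$ of them, say $C_1,\dots,C_k$, the Cauchy–Schwarz inequality and (3.3) give
$$w(a)\ge\frac{(\sum_i|C_i|)^2}{\sum_{i,j}|C_i\cap C_j|}\gtrsim\frac{k^2a}{\sum_{i,j}e^{-\rho(g_{C_i},g_{C_j})/4}}. \tag{3.11}$$

If $\kappa=0$, then (3.10) holds and the last denominator is at most $ck$. Hence $w(a)\gtrsim a(\log1/a)^{m-1}$. In the other direction,
$$w(a)\lesssim\sum_{2^{-j}\le ca}M_j2^{-j}\lesssim a(\log1/a)^{m-1}.$$
This proves (2.1).

If $\kappa>0$, apply (3.2) with $R=\eta\log(1/a)$. For $\eta>0$ small enough we can choose $k=\lceil a^{-\eta/4}\rceil$ of the sets at mutual distance at least $R$. The denominator in (3.11) is again at most $ck$, so $w(a)\gtrsim a^{1-\eta/4}$. Thus $\alpha<1$, which proves (2.2). Q.E.D.

*Proof of Theorem 2.* Write $\varphi(a)=a^\alpha(\log1/a)^\beta$ and $D(x)=\inf\{F(C):x\in C\in\mathcal C\}$. By Theorem 1, $P(D(X_1)<a)\asymp\varphi(a)$ as $a\downarrow0$. Note also that
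$$(na_n)^{1-\nu}\|V_{n,\nu}\|=\sup_C\,(a_n/F(C))^{1-\nu}|S_n(C)|. \tag{3.12}$$

(i) Let $\varepsilon>0$ be so small that $\varepsilon na_n\le\frac12$ for all $n$. By the Borel–Cantelli lemma, almost surely for infinitely many $n$ the point $X_n$ lies in a set $C$ with $F(C)<\varepsilon a_n$. For this set $S_n(C)\ge\frac12$, so (3.12) is at least $\frac12\varepsilon^{\nu-1}$. Let $\varepsilon\downarrow0$.

(ii) Necessarily $\alpha>0$. Replacing $a_n$ by $\max(a_n,n^{-2/\alpha})$ for large $n$, we may assume $a_n\ge n^{-2/\alpha}$. For large $r$ put $k=2^{r+1}$ and $a=a_{2^r}$. Then $\log(1/a)\asymp r$, and $M(a)\le e^{c_1r}$ for some $c_1$. By condensation,
$$\sum_r k\varphi(a)<\infty. \tag{3.13}$$
Since $ka$ is nonincreasing in $r$ and summable, $rka\to0$. For type II, (3.13) gives moreover $ka\le k^{-\zeta}$ for large $r$, where $\zeta=1/\alpha-1>0$.

Fix $\varepsilon>0$ and a large $K$, and let $2^r<n\le k$, so that $a_n\le a$. By (3.13), almost surely for large $r$ no set with $F(C)<Ka$ contains any of $X_1,\dots,X_k$. These sets contribute at most $K^\nu ka\to0$ to (3.12).

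For the other sets, $(a_n/F(C))^{1-\nu}\le(a/F(C))^{1/2}$. It therefore suffices to show that almost surely, for large $r$,
$$\max_{n\le k}\sup_{C\in\mathcal C_g}|S_n(C)|\le t_g:=\varepsilon(v(g)/a)^{1/2} \tag{3.14}$$
for every block containing a set with $F(C)\ge Ka$. By the choice of $K$ we may assume that $t_g\ge t_0$ for these blocks, where $t_0\ge1$ is any prescribed constant. Note that $kv(g)=t_g^2ka/\varepsilon^2$.

First consider the blocks with $t_g\ge c_2r$, where $c_2$ is large. Apply (3.6) with $x=(c_1+1)r$. Since $rka\to0$, its threshold is below $t_g$. The probability that (3.14) fails for one of these blocks is at most $ce^{-r}$.

For the blocks with $t_g<c_2r$ we have $kv(g)/t_g\to0$ uniformly. So (3.14) can fail only if more than $t_g$ of $X_1,\dots,X_k$ fall in $gQ\cap U$. This has probability at most
$$(ckv(g)/t_g)^{t_g}=(ct_gka/\varepsilon^2)^{t_g}. \tag{3.15}$$

For type II, (3.15) is at most $k^{-\zeta t_0/2}$. For $t_0$ large this remains summable in $r$ after multiplication by $e^{c_1r}$.

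For type I, (3.15) is at most $c\varepsilon^{-2}ka\,t_g2^{-t_g}$. There are at most $cr^{m-1}$ blocks for each dyadic range of $v(g)$, and $t_g$ changes geometrically from one range to the next. The sum over these blocks is therefore at most $c\varepsilon^{-2}kar^{m-1}$, which is summable by (3.13). The Borel–Cantelli lemma now gives (3.14). Q.E.D.

*Proof of Theorem 3.* Put $L_n=\log\log n$ for type I and $L_n=\log(1/a_n)$ for type II. Let $n_r=\lceil\theta^r\rceil$ with $\theta>1$. The hypotheses give $na_n/L_n\to\infty$, and $L_n\sim L_{n_r}$ for $n_r\le n\le n_{r+1}$. For type I, $e^{L_{n_r}}\asymp r$ and $M(a_{n_r})\asymp r^m$. For type II, $L_{n_r}\asymp r$ and $\log M(a_n)\sim\kappa L_n$. In these relations the constants may depend on $\theta$ and $\gamma$.

Apply Inequality 2 with $n=n_{r+1}$ and $a=a_{n_{r+1}}$. Take $u^2=2(m+1+\eta)L_n$ for type I and $u^2=2(\kappa+\eta)L_n$ for type II. For small $\varepsilon$ the resulting bounds are summable in $r$. Letting $\theta\downarrow1$ and $\eta\downarrow0$ gives the required upper bounds on the two limits superior. For type I, Inequality 2 also gives $P(T_n(a_n)^2>2(m+\eta)L_n)\to0$. Hence the limit inferior in (2.3) is at most $m$.

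Next apply Inequality 2 to the observations with indices in $(n_r,n_{r+1}]$. Almost surely, for large $r$, all $n_r\le n\le n_{r+1}$ and all $C$ with $F(C)\ge a_{n_r}$,
$$|S_n(C)-S_{n_r}(C)|\le c\big((\theta-1)n_rF(C)L_{n_r}\big)^{1/2},$$
with $c$ independent of $\theta$. It therefore suffices to bound the limits inferior from below along $n=n_r$, for each $\theta>1$.

Fix a small $\eta>0$, and write $n=n_r$, $a=a_n$ and $L=L_n$. Let $R$ be a large constant depending on $\eta$. By (3.2) we can choose $k$ of the sets $C_g$ with $a\le F(C_g)\le\eta$ at mutual distance at least $R$, where $k\asymp M(a)$ with constants depending on $\eta$. Call them $C_1,\dots,C_k$, in order of increasing $F$-measure.

(i) The sets $A_i=C_i\setminus\bigcup_{j<i}C_j$ are disjoint. By (3.3) and (3.10), $F(C_i\setminus A_i)\le\eta F(C_i)$ if $R$ is large enough. Use (3.4) with $z=(m+2)L$. Outside an event of probability $O(r^{-2})$,
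$$|S_n(C_i\setminus A_i)|\le c(\eta nF(C_i)L)^{1/2}\quad\text{for all }i, \tag{3.16}$$
with $c$ independent of $\eta$.

Let $u^2$ be a fixed multiple of $L$. Then $u\to\infty$ and $u^2=o(na)$. Kolmogorov's lower exponential bound (Ledoux and Talagrand (1991), Lemma 8.1) gives, for large $r$,
$$P\big(S_n(A_i)>u(nF(A_i))^{1/2}\big)\ge e^{-u^2/(2(1-2\eta))}.$$
The joint distribution function of multinomial counts is at most the product of its marginals (Mallows (1968)). Hence
$$P\big(S_n(A_i)\le u(nF(A_i))^{1/2}\text{ for all }i\big)\le\exp\big(-ke^{-u^2/(2(1-2\eta))}\big). \tag{3.17}$$
For $u^2=2(1-3\eta)mL$ this is summable in $r$. Together with (3.16), it shows that eventually
$$T_n(a)\ge(1-\eta)^{1/2}u-c(\eta L)^{1/2}.$$
Letting $\eta\downarrow0$ proves the first statement of (2.3).

For the second, take $\theta$ large. Apply (3.16) and (3.17) to the observations with indices in $(n_{r-1},n_r]$, with $u^2=2(1-3\eta)(m+1)L$. The complements of the events in (3.17) are now independent. Their probabilities are bounded below by a constant multiple of $1/r$, so infinitely many of them occur.

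By Inequality 2, eventually $|S_{n_{r-1}}(C)|\le c(nF(C)L/\theta)^{1/2}$ for all $C$ with $F(C)\ge a$. Letting $\theta\to\infty$ and $\eta\downarrow0$ completes the proof of (2.3).

(ii) By (3.3) we may assume $F(C_i\cap C_j)\le\eta(F(C_i)F(C_j))^{1/2}$ for $i\ne j$. Put
$$f_i=\frac{1_{C_i}-F(C_i)}{F(C_i)^{1/2}},\qquad Y=\max_{i\le k}n^{-1/2}\sum_{l\le n}f_i(X_l).$$
Let $Y'$ be the maximum of a centred Gaussian vector with the same covariances. The differences of its coordinates have variance at least $2(1-2\eta)$. By the Sudakov–Fernique inequality,
$$(1-o(1))(2(1-2\eta)\log k)^{1/2}\le EY'\le(2\log k)^{1/2}.$$

We compare $EY$ with $EY'$ by Lindeberg's method, using a smoothed maximum as in Chatterjee (2006). For $\lambda\le(na)^{1/2}$ let $\Psi(x)=\lambda^{-1}\log\sum_ie^{\lambda x_i}$. This function is within $\lambda^{-1}\log k$ of $\max_ix_i$. Its third derivative at $x+sy$ in the direction $y$ is bounded in absolute value by
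$$8\lambda^2\sum_ip_i(x+sy)|y_i|^3,\qquad\text{where }p_i(x)=e^{\lambda x_i}\Big/\sum_je^{\lambda x_j}.$$
By Jensen's inequality,
$$p_i(x+sy)\le p_i(x)\exp\Big(s\lambda\Big(y_i-\sum_jp_j(x)y_j\Big)\Big).$$

For $y_i=n^{-1/2}f_i(X_l)$ and $0\le s\le1$ the exponential is at most $e^2$, and $E|y_i|^3\le n^{-3/2}a^{-1/2}$. For the Gaussian counterpart of $y$, the Cauchy–Schwarz inequality bounds the expectation of $|y_i|^3$ times the exponential by $cn^{-3/2}$. Replacing the $n$ summands one at a time therefore gives
$$|EY-EY'|\lesssim\lambda^{-1}\log k+\lambda^2(na)^{-1/2}.$$
With $\lambda=(na)^{1/6}(\log k)^{1/3}$ the right side is $o((\log k)^{1/2})$, because $\log k=o(na)$.

The variable $Z=(na)^{1/2}Y$ is a maximum of sums of independent centred terms bounded by $1$, and each sum has variance at most $na$. Theorem 1.2 of Klein and Rio (2005) gives
$$P(Z\le EZ-x)\le\exp\big(-x^2/(2na+4EZ+2x)\big).$$
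For $x=\eta(na\log k)^{1/2}$ this is eventually at most $k^{-\eta^2/3}$, which is summable in $r$. Since $T_n(a)\ge Y$ and $\log k\sim\kappa L$, we obtain (2.4) on letting $\eta\downarrow0$. Q.E.D.

*Proof of Theorem 4.* Write $a=a_n$, $N=N(a)$ and $u=(2\log N)^{1/2}$. Then $u\to\infty$ and $u^2\lesssim\log(1/a)\lesssim\log n$.

We first pass to a finite Gaussian problem. Since $M(u^{-3})\lesssim u^{3d}$, Inequality 2 shows that $P(T_n(u^{-3})>u/2)\to0$. So we may restrict attention to the sets with $a\le F(C)\le u^{-3}$. The number of blocks containing such sets is of order $N$.

In each of these blocks apply Inequality 1 with $\delta=u^{-6}$ and $x=u^2$. The exceptional probabilities sum to at most $cNe^{-u^2}\to0$. After division by $(nF(C))^{1/2}$, the threshold in (3.5) is at most $c(u^{-2}+u^2(na)^{-1/2})=o(1/u)$. Replacing $F(C)$ by $F(\pi C)$ in the denominator costs $O_P(\delta u)$, because $T_n(a)=O_P(u)$ by Inequality 2. Thus, with error $o_P(1/u)$, the supremum may be taken over a class $\mathcal N$ having at most $u^c$ sets in each block.

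We now use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). It applies to independent, identically distributed centred vectors in $\mathbb R^p$ whose coordinates have variance at least $\frac12$, are bounded by $H/2$, and have third and fourth absolute moments at most $H$ and $H^2$. It states that the probabilities of rectangles for the normalized sum of $n$ such vectors differ from the Gaussian ones by at most $c(H^2\log^7(pn)/n)^{1/6}$. Here $H=2a^{-1/2}$ and $\log p\lesssim\log n$, so this bound tends to $0$.

Let $W$ be Gaussian white noise with intensity $F$, and put $Z(C)=W(C)/F(C)^{1/2}$. The Gaussian vector just obtained has coordinates $Z(C)-F(C)^{1/2}W(\mathbb R^d)$, and the second term is $O_P(u^{-3/2})$. It therefore suffices to prove (2.5) for $Y=\max_{C\in\mathcal N}|Z(C)|$.

Next we split $\mathcal N$ into nearly independent cells. Let $r(C,C')\ge0$ be the correlation of $Z(C)$ and $Z(C')$, and put $\sigma=(2(1-r))^{1/2}$. By (3.3), a $\sigma$-ball of radius $1$ meets a bounded number of blocks. By Lemma 2 it is covered by at most $c\eta^{-2q}$ sets of $\sigma$-diameter $\eta$, for each $0<\eta<1$.

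We use a partition with a random radius, a device from metric embedding theory; compare Bartal (1996). Let $D_1,D_2,\dots$ be a maximal $\frac14$-separated subset of $(\mathcal N,\sigma)$. For $\tau\in[\frac14,\frac12]$, put $C$ in cell $i$ if $i$ is the first index with $\sigma(C,D_i)\le\tau$. Call $C$ *bad* if $|\sigma(C,D_i)-\tau|\le u^{-1/2}$ for some $i$, and *good* otherwise.

Only a bounded number of the $D_i$ lie within distance $1$ of a given $C$. So if $\tau$ is uniformly distributed, each $C$ is bad with probability at most $cu^{-1/2}$. By Fubini's theorem and Markov's inequality we can fix $\tau$ with two properties:

- the set attaining $Y$ is bad with probability at most $cu^{-1/2}$;
- at least half of the blocks that meet $\mathcal N$ contain a good set.

Discard the bad sets and the cells that become empty. The number of remaining cells is at least $N/c$. Good sets in different cells satisfy $\sigma\ge2u^{-1/2}$, that is, $r\le1-2/u$.

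Let $Y_i$ be the maximum of $|Z(C)|$ over the good sets of cell $i$. The normal comparison lemma (Leadbetter, Lindgren and Rootzén (1983), Theorem 4.2.1), applied to the variables $\pm Z(C)$, gives
$$\Big|P(\max_iY_i\le y)-\prod_iP(Y_i\le y)\Big|\lesssim\sum\frac{r}{(1-r^2)^{1/2}}e^{-y^2/(1+r)}. \tag{3.18}$$
The sum extends over pairs of good sets in different cells.

Fix $K$ and let $|y^2-u^2|\le K\log u$, so that $Ne^{-y^2/2}\le u^{K/2}$. Let $K'\ge8$. There are at most $Nu^{c(K')}$ pairs with $\rho(g_C,g_{C'})\le K'\log u$. Each contributes at most $u^{1/2}e^{-y^2/2}e^{-y^2/(2u)}$, so their total tends to $0$.

The other pairs have $r\lesssim u^{-K'/4}$ by (3.3), and each contributes at most $cu^{-K'/4}e^{-y^2}$. There are at most $N^2u^c$ of them, with $c$ independent of $K'$. Choosing $K'$ large, we see that (3.18) tends to $0$ uniformly in such $y$.

It remains to study the tails of the $Y_i$. Let $\Phi$ be the standard normal distribution function, and put $\psi_i(y)=\Phi^{-1}(P(Y_i\le y))$. This function is concave on $(0,\infty)$ by the inequality of Ehrhard (1983).

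The covering bound above and Dudley's entropy bound give $EY_i\le c$. By the Gaussian isoperimetric inequality, $\psi_i(y)\ge y-c$ for $y\ge c$; for both results see Ledoux and Talagrand (1991). Also $\psi_i(y)\le y$, since $Y_i$ dominates a standard normal variable.

Thus $\psi_i(y)-y$ is concave and uniformly bounded on $[c,\infty)$, so its slope lies between $0$ and $c/y$ for large $y$. Consequently, for each fixed $x$,
$$\frac{P(Y_i>y+x/y)}{P(Y_i>y)}\to e^{-x}\quad\text{as }y\to\infty, \tag{3.19}$$
uniformly in $i$ and $n$.

Put $\Lambda(y)=\sum_iP(Y_i>y)$, and define $b_n$ by $\Lambda(b_n)=1$. Since
$$c^{-1}N(1-\Phi(y))\le\Lambda(y)\le Nu^c(1-\Phi(y)),$$
we have $b_n^2=u^2+O(\log u)$, as required. By (3.19), $\Lambda(b_n+x/b_n)\to e^{-x}$, and the terms of this sum tend to $0$ uniformly. The product in (3.18) at $y=b_n+x/b_n$ therefore tends to $\exp(-e^{-x})$. Finally $Y=\max_iY_i$ with probability tending to $1$, and (2.5) follows. Q.E.D.

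*Proof of Corollary 1.* For type I use Theorem 2 with $a_n=n^{-1}(\log n)^{-m-\varepsilon}$, and for type II with $a_n=n^{-1/\alpha-\varepsilon}$, for large $n$. In both cases the series diverges for $\varepsilon=0$ and converges for $\varepsilon>0$. Q.E.D.

*Proof of Corollary 2.* After rescaling, $K\subset[0,1]^d$ and (A) holds. For a polytope, Bárány and Larman (1988) proved that $w(a)\asymp a(\log1/a)^{d-1}$. By Theorem 1 the family is of type I with $m=d$.

In a ball, a small cap of volume $t$ has angular radius of order $t^{1/(d+1)}$. Hence one can place a number of order $t^{-(d-1)/(d+1)}$ of disjoint caps of this volume. Two caps whose centres and radii agree up to a small multiple of that radius satisfy $|C\cap C'|>\frac12|C\cup C'|$. It follows that $N(a)\asymp a^{-(d-1)/(d+1)}$. Theorem 3 now gives both statements. Q.E.D.
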